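# The Optimal Competitive Ratio for Dynamic Replication and Migration of Data under Linear Cloud Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cloud providers price storage, requests and outgoing traffic differently, so the cheapest placement of an object changes with its workload. Mansouri, Nadjaran Toosi and Buyya gave a deterministic online placement algorithm with competitive ratio $2\gamma-1$, where $\gamma$ bounds the ratio between the residential costs of two placements. We reduce the dependence on $\gamma$ from linear to logarithmic. We assume a fixed set of admissible placements, a residential cost linear in $k\ge2$ metered quantities, and a migration cost within a factor $\kappa$ of a fee set by the placement being left. In their model, $r$ replicas of a fixed-size object without transfer discounts give $k=3$ and $\kappa=r$. Allowing an additive constant, we determine the exact worst-case deterministic ratio for every $k$, $\gamma$ and $\kappa$. It never exceeds $\gamma$, and for fixed $k,\kappa$ it grows as $\kappa k\log_{1+\kappa}\gamma$. Finite look-ahead does not improve it, and without the additive constant no deterministic ratio below $\gamma$ is possible. For fixed $k,\kappa$, the optimal randomized ratio is $\Theta(\log\log\gamma)$.

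**Index Terms**—Cloud Storage, Replication and Migration, Online Algorithm, Competitive Ratio, Metrical Task System

## 1 Introduction

An application that keeps an object in cloud data centers (DCs) pays a *residential* cost for storage, *Get* requests and *Put* requests. It also pays a *migration* cost whenever it moves a replica. A DC that is cheap for a popular object may be expensive for an idle one, so the application must decide when and where to move without knowing the future workload.

Mansouri, Nadjaran Toosi and Buyya [1] formalized this problem and gave a deterministic algorithm with competitive ratio (CR) $2\gamma-1$. Never migrating already gives $\gamma$. The question is therefore how far below $\gamma$ an algorithm can go, however many placements there are.

We answer it using two features of cloud pricing. A bill is linear in a small number $k$ of metered quantities. The cost of a migration is determined, up to a factor $\kappa$, by the placement that the data leaves. For a fixed set of admissible placements, we make the following **contributions**:

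- First, we give a deterministic algorithm whose CR, with an additive constant, is an explicit number $\rho=\rho(k,\gamma,\kappa)\le\gamma$. For $k=2$ and $\kappa=1$ we have $\rho\le\sqrt{2\gamma-1}$. For fixed $k,\kappa$ we have $\rho=(1+o(1))\,\kappa k\log_{1+\kappa}\gamma$ (Theorem 1).
- Second, we prove that $\rho$ is exactly optimal in the worst case over tariffs with these parameters, even with finite look-ahead (Theorem 2). In the model of [1] with one fixed-size replica and no transfer discounts, the optimal ratio is $\Theta(\log\gamma)$ (Corollary 1).
- Third, we show that the additive constant is necessary. We also show that the randomized bound $1+\gamma/w$ of [1] needs an extra hypothesis (Proposition 2). For fixed $k,\kappa$, the optimal randomized ratio is $\Theta(\log\log\gamma)$ (Theorem 3).

## 2 Related Work

Earlier work falls into four groups.

**Online cloud data placement.** The algorithms of [1] are related to the lazy-migration and fixed-horizon rules of Zhang et al. [2]. Later studies treat two storage tiers [3], [4] or a variable number of cached copies [5], [6]. We know of no earlier deterministic bound for the present problem that is both sublinear in $\gamma$ and independent of the number $N$ of placements.

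**Metrical task systems.** When $\kappa=1$, our problem is, up to an additive constant, a metrical task system on a weighted star. For unrestricted tasks the deterministic ratio is $2N-1$ [7]. From that paper we take the offline dynamic program, the continuous-time simulation, and the adversary that always charges the algorithm's current state. Averaging over several offline schedules follows Manasse et al. [8].

**Few request types.** This is the closest line of work. Bubeck and Rabani [9] proved a deterministic ratio of $\Theta(k\log(eN/k))$ for $k$ request types on a uniform metric. Gan, Sun and Umboh [10] proved a ratio of $2k$ on weighted stars when every service cost is $0$ or $\infty$, and suggested extending their method to task systems. Like theirs, our algorithm moves to a state that is tight for the offline problem. With finite prices one must also decide when to leave, and the rule for leaving is our main new ingredient. Our randomized bounds combine price rounding with a theorem of Coester and Lee [11] and adapt the binary-search construction of [9].

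**Leasing and provisioning.** Options that are cheaper to use but dearer to acquire underlie the lower bounds for parking permits [12], [13] and heterogeneous servers [14]. Our deterministic lower bound uses such a hierarchy for each metered quantity.

## 3 System Model and Problem Definition

### 3.1 Challenges and Objectives

An algorithm that leaves early pays too many migration fees, and one that leaves late pays a high price for too long. The right waiting time depends on the prices and fees of all the alternatives. We seek the best guarantee that does not depend on their number. Objects do not interact in the model, so we consider one object.

### 3.2 Preliminaries

Throughout, $k\ge2$ is an integer, $\gamma>1$ and $\kappa\ge1$.

**Definition 1.** (Tariff): A *tariff* is a finite set $X$ of placements. Each $x\in X$ has a price vector $p(x)\in[1,\gamma]^k$ and an exit fee $m(x)>0$. The $k$ coordinates are called *meters*. We write $\bar m=\max_x m(x)$.

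**Definition 2.** (Input): Each slot $t=1,\dots,T$ has a usage vector $u_t\in\mathbb R_{\ge0}^k$ and migration costs $M_t$, where $M_t(x,x)=0$ and
$$m(x)\le M_t(x,y)\le\kappa\,m(x)\qquad(y\ne x).$$
The total usage is $B=\sum_t\sum_i u_{t,i}$.

We now express the model of [1] in these terms. There, a placement $x$ is a set of $r$ DCs. DC $d$ has a storage price $S(d)$, an out-network price $O(d)$ and request prices $t_g(d),t_p(d)$, which we take to be positive. For an object of size $v$, the costs are as follows.

- Storage costs $v\sum_{d\in x}S(d)$ per slot.
- A Get costs $\min_{d\in x}(t_g(d)+vO(d))$, since the latency constraints in [1, Eq. (6)] restrict the placement and not the routing.
- A Put costs an affine function of $v$ whose coefficients depend on $x$.
- A migration consists of between one and $r$ transfers. The first leaves the DC of $x$ with the least $O(d)$, and the others leave a DC whose out-network price is no higher.

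We assume that the set of placements satisfying the latency constraints does not change over time. The deterministic algorithm of [1] also needs this, because it may retain its old placement in any slot. Let $\chi\ge1$ be the largest ratio of an ordinary to a discounted out-network price.

**Proposition 1.** *If the object size stays in $[v_-,v_+]$ with $v_->0$, this model satisfies Definitions 1 and 2 with $\kappa=r\chi v_+/v_-$. For a fixed size, $k=3$. In general $k=5+g$ suffices, where $g$ counts the sizes in $(v_-,v_+)$ at which the Get cost of some placement changes slope. In particular, $g=0$ if $r=1$. The parameter $\gamma$ is the least bound, valid for all workloads, on the ratio between the residential costs of two placements.*

*Proof.* Take $m(x)=v_-\min_{d\in x}O(d)/\chi$. For a fixed size, the meters are storage, Gets and Puts.

For a varying size, a Put costs a convex combination of its costs at $v_-$ and $v_+$. A Get costs a convex combination of its costs at two consecutive sizes among $v_-$, $v_+$ and the $g$ breakpoints. The coefficients do not depend on $x$, which gives $1+2+(g+2)$ meters.

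Rescale each meter so that its least price is $1$. By linearity, the largest price bounds every ratio of residential costs. Workloads dominated by one meter approach this bound. □

### 3.3 Optimization Problem

A schedule $x_1,\dots,x_T$ costs
$$C=\sum_{t=1}^T p(x_t)\cdot u_t+\sum_{t=2}^T M_t(x_{t-1},x_t).$$
The minimum is $C_{OPT}$, and clearly $C_{OPT}\ge B$.

To state the optimal ratio, define for $z\ge1$
$$\varphi(z)=\kappa n+\frac{z}{(1+\kappa)^n}-1,\qquad n=\lfloor\log_{1+\kappa}z\rfloor .$$
This is the piecewise linear interpolation of $\kappa\log_{1+\kappa}z$ at the powers of $1+\kappa$.

**Definition 3.** (Target Ratio): If $\gamma\le\kappa(k-1)$, let $\rho(k,\gamma,\kappa)=\gamma$. Otherwise let $\rho(k,\gamma,\kappa)$ be the solution in $(1,\gamma)$ of
$$\rho=\kappa(k-1)+k\,\varphi\!\left(\frac{\gamma-1}{\rho-1}\right).\tag{1}$$

The solution exists and is unique, because on $(1,\gamma]$ the right side decreases continuously from $\infty$ to $\kappa(k-1)$.

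Since $\varphi(z)$ is within $\kappa$ of $\kappa\log_{1+\kappa}z$, for fixed $k,\kappa$ and $\gamma\to\infty$ we have
$$\rho=\kappa k\log_{1+\kappa}\frac{\gamma}{\log\gamma}+O(1).$$
Also $\varphi(z)\le z-1$, with equality for $z\le1+\kappa$. This gives $\rho(2,\gamma,1)\le\sqrt{2\gamma-1}$, with equality for $\gamma\le5$.

## 4 Offline Algorithm

Our online algorithm consults an offline dynamic program with reduced prices. Given a cap $a>0$, put
$$q_i(x)=\min\{p_i(x)-1,\;a\}.$$
Spread the usage $u_t$ uniformly over the time interval $[t-1,t)$, and let $U(\tau)\in\mathbb R^k$ be the usage up to time $\tau$. Starting from $G_1(x)=0$, define
$$Y(t-1+\lambda)=\min_x\big[G_t(x)+m(x)+\lambda\,q(x)\cdot u_t\big],\quad 0\le\lambda\le1,\tag{2}$$
$$G_{t+1}(x)=\min\{G_t(x)+q(x)\cdot u_t,\;Y(t)\}.\tag{3}$$
Thus $Y$ is the offline cost at prices $q$ when every visit to a placement, including the last, pays its exit fee. For $0\le\lambda<1$, a minimizer in (2) is a *leader* at time $t-1+\lambda$. Dots denote time derivatives, wherever they exist.

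**Lemma 1.** *The function $Y$ is continuous and piecewise linear, and $0\le\dot Y\le a\sum_i\dot U_i$. Moreover, $B+Y(T)\le C_{OPT}+\bar m$.*

*Proof.* See Appendix A. □

## 5 Online Algorithms

An online algorithm knows the tariff and chooses $x_t$ after seeing slots $1,\dots,t$. With *look-ahead* $w$, it sees slots $1,\dots,t+w$.

**Definition 4.** (Competitive Ratio): An algorithm is *$c$-competitive* if its cost is at most $c\,C_{OPT}+A$ on every input, where $A$ does not depend on the input. It is *strictly* $c$-competitive if $A=0$. For randomized algorithms we use the expected cost on inputs fixed in advance.

The definition in [1] is the strict one. Proposition 2 treats both notions.

### 5.1 The Deterministic Online Algorithm

If $\gamma\le\kappa(k-1)$, the algorithm never migrates. Otherwise it uses the *price levels*
$$a_j=(\rho-1)(1+\kappa)^j,\qquad j=0,\dots,n,$$
where $n$ is the largest integer with $a_n\le\gamma-1$. Put $\alpha=(\gamma-1)/a_n-1\in[0,\kappa)$. Equation (1) becomes
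$$\rho=\kappa\big(k(n+1)-1\big)+k\alpha.\tag{4}$$

The algorithm runs the program of Section 4 with cap $a=a_n$. For each meter $i$ and level $j$, it keeps a *counter*
$$H_{ij}(\tau)=Z_{ij}(\tau)-\min\Big\{0,\min_{s\le\tau}Z_{ij}(s)\Big\},\qquad Z_{ij}=Y-a_jU_i.\tag{5}$$
This is the usual reflection at zero from queueing theory. The counter fills as the offline cost grows and drains by $a_j$ per unit of meter $i$.

For each meter $i$ with $q_i(x)\ge a_0$, placement $x$ *watches* the counter $H_{ij}$ with the largest $j$ such that $a_j\le q_i(x)$. A *virtual path* starts at a leader at time $0$. Whenever a counter watched by its current placement reaches zero, the path moves to a current leader.

**Algorithm 1: Counter-Based Migration**

**Input:** a tariff, $\kappa$, and the usage vectors, one per slot

**Output:** placements $x_1,x_2,\dots$

1. In slot $t$, extend $Y$ and the counters to $[t-1,t]$ using (2), (3) and (5).
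2. Extend the virtual path over $[t-1,t)$.
3. Among the placements it occupies in that interval, choose as $x_t$ one that minimizes $p(x)\cdot u_t$.

The virtual path consists of *stays*, each at one placement. A stay is *completed* if it ends in a move. The next lemma shows that counters are well filled when a stay begins.

**Lemma 2.** *If $x$ is a leader at time $\tau$, there is a vector $\sigma\ge0$ such that*
$$H_{ij}(\tau)\ge m(x)+(q_i(x)-a_j)\,\sigma_i\qquad\text{for all }i,j.$$

*Proof.* See Appendix A. □

Let $D_{ij}=Y-H_{ij}$ be the amount drained from a counter. We pay for the virtual path with
$$\Psi=a_0\sum_iU_i+\kappa\sum_i\sum_{j=0}^nD_{ij}-\kappa Y.$$

**Lemma 3.** *Let $\Delta$ denote the increase during a stay at $x$. Then $\Delta\Psi\ge q(x)\cdot\Delta U$. If the stay is completed, then $\Delta\Psi\ge q(x)\cdot\Delta U+\kappa m(x)$.*

*Proof.* See Appendix A. □

**Theorem 1.** *On every tariff and every input, the algorithm pays at most $\rho\,(C_{OPT}+2\bar m)$, where $\rho=\rho(k,\gamma,\kappa)$.*

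*Proof.* See Appendix A. □

**Theorem 2.** *For all $k,\gamma,\kappa$ and every $c<\rho(k,\gamma,\kappa)$, there is a tariff on which no deterministic algorithm with any finite look-ahead is $c$-competitive.*

*Proof.* See Appendix B. □

**Corollary 1.** *In the model of [1] with one replica, a fixed size and no transfer discounts, the worst-case optimal deterministic CR lies between $\rho(2,\gamma,1)$ and $\rho(3,\gamma,1)$. It equals the former for workloads without Gets. It equals the latter if Get counts may be fractional, representing partial reads.*

*Proof.* See Appendix B. □

If an object only grows within $[v_-,v_+]$, we may restart the algorithm whenever its size has increased by a factor $1+\varepsilon$. The number of restarts is bounded, and the optima of the pieces sum to at most $C_{OPT}$. Hence Proposition 1 and Theorem 1 apply with $\kappa=(1+\varepsilon)r\chi$ and a larger additive constant.

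**Proposition 2.** *(a) In the model of Corollary 1, with any finite look-ahead, the worst-case strict CR is at least $\gamma$ for deterministic algorithms and at least $(1+\gamma)/2$ for randomized algorithms.*

*(b) For every tariff and every $\varepsilon>0$, one deterministic algorithm is both $\rho$-competitive and strictly $(\gamma+\varepsilon)$-competitive.*

*Proof.* See Appendix B. □

By part (b), a single algorithm attains $\rho$ and also improves on $2\gamma-1$ under the strict definition.

### 5.2 The Randomized Online Algorithm

By Proposition 2(a), the bound $1+\gamma/w$ of [1, Theorem 2] cannot hold as stated when $w>2\gamma/(\gamma-1)$. The last step of its proof takes a sum of migration costs, one per slot, to be at most $C_{OPT}$. That is an additional hypothesis.

Randomization nevertheless helps. Assume $\gamma\ge k$ and put $L=1+\lfloor\log_k\gamma\rfloor$.

**Algorithm 2: Randomized Migration between Price Classes**

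1. Round every price down to a power of $k$.
2. Among placements with the same rounded vector, keep one with the least exit fee.
3. Run the algorithm of [11] on the kept placements, using the rounded prices and the distance $\max\{m(x),m(y)\}$ for $x\ne y$.

**Theorem 3.** *For $\gamma\ge k$, Algorithm 2 is $O(\kappa k\log L)$-competitive. There is a tariff with equal exit fees on which, even for $\kappa=1$, every randomized algorithm with finite look-ahead has CR at least $\lfloor k/2\rfloor\lfloor\log_2L\rfloor/12$.*

*Proof.* See Appendix C. □

## 6 Performance Comparison

Table 1 evaluates the guarantees. Its entries come from Definition 3, not from simulation. The value $\gamma=1.52$ is the network price ratio used in [1]. The value $278$ is approximately the ratio of the Put prices in [1, Table 1].

TABLE 1: Worst-case deterministic guarantees.

| $\gamma$ | $2\gamma-1$ | $\rho(2,\gamma,1)$ | $\rho(3,\gamma,1)$ | $\rho(3,\gamma,2)$ |
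|---|---|---|---|---|
| 1.52 | 2.04 | 1.43 | 1.52 | 1.52 |
| 5 | 9 | 3 | 3.61 | 4.46 |
| 17 | 33 | 5 | 6.42 | 7.93 |
| 278 | 555 | 10.60 | 14.77 | 18.33 |

By Theorems 1 and 2, migration improves the worst-case deterministic guarantee exactly when $\gamma>\kappa(k-1)$.

## 7 Conclusions and Future Work

For linear tariffs with a fixed set of placements and migration costs governed by exit fees, the optimal deterministic CR with an additive constant is $\rho(k,\gamma,\kappa)$. This is a worst case over tariffs, and the tariffs that approach it have widely spread exit fees. Particular price lists may admit better ratios. For $r\ge2$ replicas in the model of [1], we prove the upper bound but do not claim that its dependence on $r$ is optimal. The exact randomized ratio and time-varying sets of admissible placements remain open.

## Appendix A: Proof of Lemmas 1–3 and Theorem 1

**Lemma 1:**

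*Proof.* By (2) and (3),
$$\min_x[G_{t+1}(x)+m(x)]=\min\{Y(t),\,Y(t)+\min_xm(x)\}=Y(t).$$
So the definitions of $Y$ on adjacent slots agree. Within slot $t$, $Y$ is a minimum of affine functions with slopes in $[0,a\sum_iu_{t,i}]$. This proves the first assertion.

Fix an optimal schedule. Let $P_t$ be its residential cost at prices $q$ before slot $t$, plus the exit fees of its migrations up to and including slot $t$. We show by induction that $G_t(x_t)\le P_t$. Both sides vanish for $t=1$. If $x_{t+1}=x_t$, use the first term in (3). Otherwise,
$$G_{t+1}(x_{t+1})\le Y(t)\le P_t+m(x_t)+q(x_t)\cdot u_t=P_{t+1}.$$
Since $q_i\le p_i-1$ and every migration costs at least its exit fee,
$$Y(T)\le P_T+q(x_T)\cdot u_T+m(x_T)\le C_{OPT}-B+\bar m.\qquad\square$$

**Lemma 2:**

*Proof.* Let $\tau\in[t-1,t)$. Unrolling (3) gives an integer $0\le s\le t-1$ with
$$G_t(x)=y_s+q(x)\cdot\big(U(t-1)-U(s)\big),$$
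where $y_0=0$ and $y_s=Y(s)$ for $s\ge1$. Put $\sigma=U(\tau)-U(s)$. Since $x$ is a leader, $Y(\tau)-y_s=m(x)+q(x)\cdot\sigma$.

The minimum in (5) is at most $y_s-a_jU_i(s)$, both for $s=0$ and for $s\ge1$. Hence
$$H_{ij}(\tau)\ge Y(\tau)-y_s-a_j\sigma_i\ge m(x)+(q_i(x)-a_j)\sigma_i.\qquad\square$$

In particular, every watched counter is at least $m(x)$ when a stay at $x$ begins. Counters fall at a bounded rate on any given input. The virtual path is therefore well defined and has finitely many stays.

**Lemma 3:**

*Proof.* We begin with three facts.

(i) *Each counter is nonnegative, and $H_{ij}$ is nonincreasing in $j$.* Indeed, $H_{ij}(\tau)$ is the maximum of $Y(\tau)-a_jU_i(\tau)$ and the quantities $Y(\tau)-Y(s)-a_j(U_i(\tau)-U_i(s))$ for $s\le\tau$.

(ii) *Each $D_{ij}$ is nondecreasing, with $D_{ij}(0)=0$ and $D_{ij}\le Y$.* All functions involved are continuous and piecewise linear. Where $H_{ij}>0$, the minimum in (5) is locally constant, so $\dot D_{ij}=a_j\dot U_i$. Where $H_{ij}=0$ and the derivatives exist, $\dot H_{ij}=0$, so $\dot D_{ij}=\dot Y$.

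(iii) *The function $V=\sum_iD_{in}-Y$ is nondecreasing, and so is $V+H_{in}$ for every $i$.* By (ii), at almost every time either some $\dot D_{in}$ equals $\dot Y$, or $\sum_i\dot D_{in}=a_n\sum_i\dot U_i$. The latter is at least $\dot Y$ by Lemma 1. In both cases $\dot V\ge0$. Also $V+H_{in}=\sum_{i'\ne i}D_{i'n}$.

Now write
$$\Psi=\sum_i\Psi_i+\kappa V,\qquad\Psi_i=a_0U_i+\kappa\sum_{j<n}D_{ij},$$
and note that $a_0+\kappa\sum_{l<j}a_l=a_j$.

Consider a stay at $x$. If $x$ watches $H_{ij}$, then by (i) all $H_{il}$ with $l\le j$ are positive before the stay ends. Hence $\Delta D_{il}=a_l\Delta U_i$ for these $l$. For each meter $i$ there are three cases.

- If $q_i(x)<a_0$, then $\Delta\Psi_i\ge a_0\Delta U_i$.
- If $a_j\le q_i(x)<a_{j+1}$ with $j<n$, then
$$\Delta\Psi_i=a_{j+1}\Delta U_i+\kappa\sum_{j<l<n}\Delta D_{il}.\tag{6}$$
- If $q_i(x)=a_n$, then $\Delta\Psi_i=a_n\Delta U_i$.

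In every case $\Delta\Psi_i\ge q_i(x)\Delta U_i$. Together with $\Delta V\ge0$, this proves the first assertion.

Suppose that the stay ends because the watched counter $H_{ij}$ reaches zero. Let $h_l$ be the value of $H_{il}$ at the start of the stay. By (i), every $H_{il}$ with $l\ge j$ ends at zero. Using $\Delta Y\ge0$ and (iii), we obtain
$$\Delta D_{il}\ge h_l\quad(l\ge j),\qquad\Delta V\ge h_n.\tag{7}$$
If $j=n$, then $h_n\ge m(x)$ by Lemma 2, and the term $\kappa\Delta V$ supplies $\kappa m(x)$.

If $j<n$, write $q_i(x)=\lambda a_j+(1-\lambda)a_{j+1}$ with $0<\lambda\le1$. Then
$$(a_{j+1}-q_i(x))\Delta U_i=\kappa\lambda a_j\Delta U_i=\kappa\lambda\,\Delta D_{ij}\ge\kappa\lambda h_j.$$
By (7), a further $\kappa h_{j+1}$ is supplied by the sum in (6) if $j+1<n$, and by $\kappa\Delta V$ if $j+1=n$. Therefore
$$\Delta\Psi-q(x)\cdot\Delta U\ge\kappa(\lambda h_j+h_{j+1})\ge\kappa\big(\lambda h_j+(1-\lambda)h_{j+1}\big).$$
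Apply Lemma 2 to $h_j$ and $h_{j+1}$. The terms in $\sigma_i$ cancel by the choice of $\lambda$, leaving $\kappa m(x)$. □

**Theorem 1:**

*Proof.* If $\gamma\le\kappa(k-1)$, the cost is at most $\gamma B\le\rho\,C_{OPT}$. Assume otherwise.

Charge the virtual path its usage at the true prices $p$, plus $\kappa m(x)$ for each completed stay at $x$. Algorithm 1 pays no more than this. For the residential cost, this follows from step 3. For migration, associate each $x_t$ with a stay at $x_t$ that meets $[t-1,t)$. These stays occur in chronological order. If $x_t\ne x_{t-1}$, the stay associated with $x_{t-1}$ is completed and is never used again. Its charge covers $M_t(x_{t-1},x_t)$.

The true price $p_i(x)$ exceeds $1+q_i(x)$ only if $q_i(x)=a_n$, and then by at most $\alpha a_n$. During such a stay $H_{in}$ is watched, so $\dot D_{in}=a_n\dot U_i$. By (ii), the total cost of these excesses is at most
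$$\alpha\sum_iD_{in}(T)\le k\alpha Y(T).$$

Summing Lemma 3 over all stays bounds the total charge by
$$B+k\alpha Y(T)+\Psi(T)-\Psi(0).$$
Here $-\Psi(0)=\kappa Y(0)\le\kappa\bar m$, and (ii) gives
$$\Psi(T)\le(\rho-1)B+\kappa\big(k(n+1)-1\big)Y(T).$$
By (4), the charge is at most $\rho\,(B+Y(T))+\kappa\bar m$. Lemma 1 and $\rho\ge\kappa(k-1)\ge\kappa$ complete the proof. □

## Appendix B: Proof of Theorem 2, Corollary 1 and Proposition 2

**Theorem 2:**

*Proof.* *The tariff.* Choose weights $\mu_0,\dots,\mu_J\in[0,\kappa]$ as follows.

- If $\gamma\le\kappa(k-1)$, let $J=0$ and $\mu_0=\gamma/(k-1)$.
- Otherwise take $n,\alpha$ from Section 5.1, and let $J=n+1$, $\mu_0=\alpha$ and $\mu_1=\dots=\mu_J=\kappa$.

Put $f_0=\rho-1$ and $f_{j+1}=(1+\mu_j)f_j$. In both cases $f_J=\gamma-1$, and
$$k\sum_{j=0}^J\mu_j-\mu_J=\rho,\qquad\rho+\sum_{j<l}\mu_jf_j=1+f_l\quad(0\le l\le J).\tag{8}$$

The placements are the pairs $(i,j)$ with $1\le i\le k$ and $0\le j\le J$. Placement $(i,j)$ has price $1+f_j$ on meter $i$ and price $1$ on the other meters. Its exit fee is $\delta^{kj+i}$, where $\delta\in(0,1)$ satisfies $c(1+3\rho\delta)<\rho$.

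The *refuge* of meter $i$ is $(k,J)$ if $i\ne k$, and $(k-1,J)$ if $i=k$. It has price $1$ on meter $i$.

*The input.* Fix an algorithm with look-ahead $w$, and a horizon $T$. Choose any positive $\varepsilon_1,\dots,\varepsilon_k$ with
$$(2w+2)\,\gamma\,\varepsilon_i\le\delta\min_xm(x).$$
An *$i$-slot* uses $\varepsilon_i$ units of meter $i$ and nothing else.

The input consists of rounds. In the first slot $s$ of a round, leaving any $x$ costs $m(x)$. In its other slots, leaving $x$ costs $\kappa m(x)$. Call the algorithm's placement $y=x_s=(i,l)$ the *anchor* of the round. Slots $s,\dots,s+w$ are $1$-slots, and the remaining slots of the round are $i$-slots. If $t>s$ is the first slot with $x_t\ne y$, the round ends with slot $t+w$. The input is cut off after slot $T$.

Each slot $t'$ is determined by decisions in slots up to $t'-w-1$, so the construction is consistent with the look-ahead. In every round except possibly the last, the algorithm pays $\kappa m(y)$ to leave its anchor.

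*Offline schedules.* For each $(i,j)\ne(k,J)$, define a schedule of weight $\mu_j$. It spends every round whose anchor is $(i,l)$ with $l\le j$ at the refuge of meter $i$. It spends all other rounds at $(i,j)$. These schedules migrate only in the first slots of rounds. By (8), their weights sum to $\rho$.

We bound their weighted cost in a round with anchor $y=(i,l)$.

1. Call a slot *regular* if it is an $i$-slot in which the algorithm is at $y$. On meter $i$, the schedules $(i,j)$ with $j<l$ pay price $1+f_j$, and all others pay price $1$. By (8), their weighted price is $1+f_l$. This is exactly the algorithm's price in a regular slot.
2. At most $2w+2$ slots are not regular. Their weighted residential cost is at most $\rho\delta m(y)$.
3. For each schedule that spends this round at a refuge, charge to the round one move into the refuge and one move out. These charges cover all offline migrations. If $y=(k,J)$, there is no such schedule. Otherwise each one is $(i,j)$ with $j\ge l$. The refuge and every $(i,j)$ with $j>l$ then have exit fee at most $\delta m(y)$. So the weighted charge is at most $(\mu_l+2\rho\delta)m(y)$.

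Since $\mu_l\le\kappa$, the weighted cost of the round is at most the algorithm's residential cost plus $(1+3\rho\delta)\kappa m(y)$. Sum over the rounds and use $m(y)\le1$ for the last one. Writing $C_{ALG}$ for the algorithm's cost, we get
$$\rho\,C_{OPT}\le(1+3\rho\delta)(C_{ALG}+\kappa).$$
Finally, $C_{OPT}\ge T\min_i\varepsilon_i\to\infty$ as $T\to\infty$. By the choice of $\delta$, the algorithm is not $c$-competitive. □

**Corollary 1:**

*Proof.* The upper bounds follow from Proposition 1 and Theorem 1. Workloads without Gets use only two meters.

For the lower bounds, take the tariff of Theorem 2 with $\kappa=1$ and $k\in\{2,3\}$. If $k=2$, set $p_3\equiv1$. Give the object size $1$, and make each placement an admissible DC $d$ with
$$O(d)=m(d),\quad S(d)=\xi p_1(d),\quad t_p(d)=\xi p_2(d),\quad t_g(d)=p_3(d)-m(d)>0.$$
Choose a large integer $W$. Then choose $\xi$ so small that $\varepsilon_1=\xi$ and $\varepsilon_2=\varepsilon_3=W\xi$ are allowed in the preceding proof.

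A slot without requests is a $1$-slot. A slot with $W$ Puts is a $2$-slot, and a slot with $W\xi$ Gets is a $3$-slot, each with $\xi$ additional units of meter $1$. These additions multiply the cost of any schedule by a factor in $[1,1+\gamma/W]$. Letting $W\to\infty$ proves the claim. □

**Proposition 2:**

*Proof.* (a) Let $T=w+2$, let $W$ be a large integer, and give the object size $1$. The first of two DCs has storage price $\gamma$ and Put price $1$. The second has storage price $1$ and Put price $\gamma$. Both have the same Get price and out-network price $\gamma(T+W)$.

Consider the input with no requests and the input with $W$ Puts in slot $T$. They are indistinguishable when $x_1$ is chosen. Starting at the first DC costs at least $\gamma T=\gamma C_{OPT}$ on the first input. Starting at the second costs at least $\gamma W$ on the second input, where $C_{OPT}\le W+\gamma T$.

One of the two starts has probability at least $1/2$, and probability $1$ if the algorithm is deterministic. Every schedule costs at least $C_{OPT}$. Letting $W\to\infty$ gives both bounds.

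(b) Put $K=(2\rho+\kappa)\bar m/\varepsilon$. Keep one placement until the first slot in which the total usage, including that slot, reaches $K$. From that slot on, run the algorithm of Theorem 1 afresh.

If this never happens, the cost is at most $\gamma B\le\gamma\min\{K,C_{OPT}\}$. Otherwise let $B_0<K$ be the earlier usage and $C'$ the optimum for the remaining slots. The cost is at most
$$\gamma B_0+\kappa\bar m+\rho(C'+2\bar m)=\gamma B_0+\rho C'+\varepsilon K.$$
We have $B_0+C'\le C_{OPT}$, $K\le C_{OPT}$ and $\rho\le\gamma$. The cost is therefore at most $(\gamma+\varepsilon)C_{OPT}$, and also at most $\rho\,C_{OPT}+(\gamma+\varepsilon)K$. □

## Appendix C: Proof of Theorem 3

*Proof. Upper bound.* We use [11, Theorem 1.1]. For a task system on an $N$-point ultrametric with total offline cost $C^*$, it gives a randomized online algorithm with expected service cost at most $C^*+A$ and expected movement cost at most $O(\log N)\,C^*+A$. Here $A$ does not depend on the tasks.

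Algorithm 2 keeps at most $L^k$ placements, and its distance is an ultrametric. Map an optimal schedule to the kept placements. This increases neither prices nor exit fees. A move from $x$ to $y$ has length at most $m(x)+m(y)$, so $C^*\le2C_{OPT}+2\bar m$, including the initial move.

The true residential cost of Algorithm 2 is at most $k$ times its service cost. Its true migration cost is at most $\kappa$ times its movement cost. Its CR is therefore $2k+O(\kappa k\log L)=O(\kappa k\log L)$, since $L\ge2$.

*Lower bound.* We adapt [9, Lemmas 10 and 11]. Put $h=\lfloor k/2\rfloor$, $\nu=\lfloor\log_2L\rfloor$ and $Q=2^\nu$. The placements are the vectors $s\in\{0,\dots,Q-1\}^h$, and every migration costs $1$. Placement $s$ has price $k^{s_i}$ on meter $2i-1$, price $k^{Q-1-s_i}$ on meter $2i$, and price $1$ on any remaining meter. All prices lie in $[1,\gamma]$.

The input consists of independent phases. Each phase draws $s$ uniformly and reveals each coordinate $s_i$ in $\nu$ steps of binary search. In a step, let $b$ be the first element of the upper half of the current search interval.

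- If $s_i<b$, the step uses $k^{-b}$ units of meter $2i-1$. Every placement $s'$ with $s'_i\ge b$ pays at least $1$, while $s$ pays $k^{-(b-s_i)}$.
- If $s_i\ge b$, the step uses $k^{b-Q}$ units of meter $2i$. Every $s'$ with $s'_i<b$ pays at least $1$, while $s$ pays $k^{-(s_i-b+1)}$.

The values of $b$ in one search are distinct, so $s$ pays at most $2/(k-1)$ per coordinate. Moving to $s$ and staying there costs at most $1+2h/(k-1)\le3$ per phase.

Spread each step evenly over $2w+2$ slots. Consider a step other than the first, beginning in slot $t$. Given the earlier steps, its two alternatives are equally likely, and $x_{t-w-1}$ is chosen without seeing which occurs. With probability at least $1/2$, that placement would pay at least $1$ for the step.

In that event, during slots $t-w,\dots,t+w+1$, the algorithm either migrates or serves at least half of the step at that placement. These windows are disjoint for different steps. Hence the algorithm pays at least $1/4$ in expectation for every step after the first.

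A phase has $h\nu$ steps. Letting the number of phases grow shows that the CR is at least $h\nu/12$. □
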